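# The Exact Radius of Contracted Aggregation on Complete Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Yang, Xiong, Ma and Kharlamov call a graph aggregation *contracted* if it fixes unanimous inputs and otherwise returns a point strictly inside every ball containing the inputs. They show that contracted aggregations over-smooth and that compact manifolds carry none. We determine how far the second result can be improved. Let $\rho(M)$ be the largest radius below which an aggregation on a complete connected Riemannian $n$-manifold $M$ can be contracted. We prove that $\rho(M)$ is the largest radius below which all intersections of balls are connected. Smooth aggregations reach every smaller radius, and a possibly discontinuous one reaches $\rho(M)$ itself. The radius is at most half the injectivity radius, with equality on every surface. Thus a complete surface carries a contracted aggregation, with no continuity required, exactly when it is simply connected and has no conjugate points. This criterion fails for every $n\ge3$: we construct a metric on $\mathbb R^n$ without conjugate points in which any $n-1$ balls have connected intersection, but some $n$ balls do not. Finally, every closed connected manifold carries a smooth non-contracted aggregation that fixes unanimous inputs and over-smooths every embedding of every connected graph.

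## 1 Introduction

Graph neural networks (GNNs) repeatedly replace the feature of a node by an aggregate of the features around it. After many layers the features may become indistinguishable, which is known as over-smoothing [11, 15].

Zhou et al. [21] trace this behaviour to a metric property of averaging: the output is strictly inside every ball that contains a non-constant set of inputs. They call such aggregations contracted. Their Theorem 1 says that contracted aggregations over-smooth. Their Theorem 2 says that no aggregation over a compact manifold is contracted, provided the graph has a node with at least two neighbours. This motivates their method ACM, which aggregates on spheres and ellipsoids.

In this work we ask which manifolds exclude contraction, and at what scale. A natural guess is that contraction requires convex balls, since averaging along geodesics is contracted exactly up to the convexity radius. The guess is wrong, because an aggregation may bend away from the geodesic to stay inside a non-convex ball. It fails only when several balls impose incompatible demands, and this happens exactly when an intersection of balls is disconnected.

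All manifolds below are complete and connected. Our contributions are as follows.

- We introduce the *contraction radius* $\rho(M)$ and characterize it by connectedness of intersections of balls (Theorem 1). The impossibility half applies to arbitrary maps on any graph with an edge. The existence half gives smooth aggregations at every radius below $\rho(M)$.
- We prove $\rho(M)\le\frac12\operatorname{inj}(M)$, with equality on all surfaces (Theorem 2). A single cut point therefore excludes contracted aggregation, and on surfaces nothing else does if discontinuous aggregations are allowed.
- In each dimension $n\ge3$ we construct a manifold with no cut points and no contracted aggregation (Theorem 3). The obstruction involves $n$ balls and is invisible to any $n-1$ of them.
- We show that the conclusion of [21, Theorem 2] cannot be strengthened to the avoidance of over-smoothing, even for one initial embedding, on any closed manifold (Theorem 4).

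## 2 Related Work

**Over-smoothing and consensus.** Linear over-smoothing is analysed in [11], and feature transformations are included in [15]. Contraction is a metric relative of Moreau's strict convex-hull condition for consensus [14]. Normalized averaging on spheres has been studied for undirected graphs [13, 17], directed graphs [16] and attention [20]. These works concern particular update rules. Like [21, Theorem 2], our impossibility results concern all rules at once.

**Averaging on manifolds.** Riemannian centres of mass [1, 9] and the associated consensus algorithms [18] are usually analysed inside convex balls. The convexity radius is, to our knowledge, the largest general range in which contraction was previously available. It is at most half the injectivity radius [2, 5]. Dibble [5] showed that the ratio can be arbitrarily small, using Gulliver's metrics with focal points but no conjugate points [8]. Our aggregations can exceed the convexity radius by an arbitrarily large factor in every dimension $n\ge2$.

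**Intersections of balls.** Mainkar and Schmidt [12] study intersections of two balls. Small geodesic discs on surfaces are known to intersect like planar discs [6], and we do not claim that phenomenon as new. Our example borrows two ideas. Inserting positive curvature into hyperbolic space is due to Gulliver [8]. Arranging several blades around a point follows Kendall's propeller [10], which separates uniqueness of geodesics from the existence of certain convex functions.

## 3 Preliminaries

**Manifolds.** Throughout, $M$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $n\ge1$. *Closed* means compact. We write $d$ for the distance and $d_x=d(x,\cdot)$. Balls $B(x,r)$ are closed unless stated otherwise, and the empty set counts as connected. For a finite set $S$, put
$$r_S(x)=\max_{h\in S}d(x,h).$$

The injectivity radius is denoted by $\operatorname{inj}(M)$. The distance is smooth on pairs with $0<d(x,q)<\operatorname{inj}(M)$. By the Cartan–Hadamard theorem, $\operatorname{inj}(M)=\infty$ exactly when $M$ is simply connected and has no conjugate points.

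A set is *strongly convex* if any two of its points are joined by a unique minimizing geodesic and that geodesic lies in the set. The convexity radius $\operatorname{conv}(M)$ is the largest radius below which all open balls are strongly convex. Convex hulls in tangent spaces are denoted by $\operatorname{co}$.

We use three known facts.

- **(F1)** The points joined to $x$ by at least two minimizing geodesics are dense in the cut locus of $x$ [4, 19]. Hence, if minimizing geodesics of length less than $R$ are unique, then $\operatorname{inj}(M)\ge R$.
- **(F2)** In every dimension $n\ge2$ there are closed hyperbolic manifolds of arbitrarily large injectivity radius [5, Lemma 3.3].
- **(F3)** If $s_1,s_2,\dots$ are smooth compactly supported sections of a vector bundle, then $\sum_\nu c_\nu s_\nu$ is smooth whenever the constants $c_\nu>0$ decrease fast enough.

**Aggregations.** Graphs are finite and undirected. An embedding of a graph $G$ with $m$ nodes is a tuple $H=(h_1,\dots,h_m)\in M^m$. An *aggregation* is a family of maps $\mu_k:M\times M^k\to M$, each symmetric in its last $k$ arguments. A node with feature $q$ and neighbouring features $p_1,\dots,p_k$ receives $\mu_k(q;p_1,\dots,p_k)$.

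This defines $\mathit{Agg}^G:M^m\to M^m$ for every $G$. The aggregation *over-smooths* $H$ if, under iteration from $H$, all node features converge to one common point.

## 4 The Contraction Radius Problem

Section 4.1 defines and characterizes the contraction radius. Section 4.2 computes it on surfaces, and Section 4.3 treats higher dimensions. Section 4.4 relates it to over-smoothing. Proofs are in Appendix B.

### 4.1 Contraction below a radius

**Definition 1 ($R$-contracted).** Let $0<R\le\infty$. A map $\mathit{Agg}^G:M^m\to M^m$ is *$R$-contracted* if the following holds for every embedding and every node. Let $S$ be the set of features of the node and its neighbours, and let $\mu$ be its new feature.

1. If $S=\{h\}$, then $\mu=h$.
2. If $|S|\ge2$, then $d(x,\mu)<r_S(x)$ for every $x$ with $r_S(x)<R$.

An aggregation is $R$-contracted if this holds on every graph. The *contraction radius* $\rho(M)$ is the supremum of the $R$ for which such an aggregation exists, and is $0$ if there is none.

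The case $R=\infty$ is the notion of contraction in [21]. There, a map is *equivalently contracted* if a conjugate of it by a diffeomorphism of $M^m$ is contracted, and *non-contracted* otherwise.

**Definition 2 (Half-space condition).** Suppose $\operatorname{inj}(M)\ge R$. Condition $\mathrm{HS}(R,k)$ says that, whenever $p\ne q$ and
$$d(x_j,p)\le d(x_j,q)<R\qquad(j=1,\dots,k),$$
we have $0\notin\operatorname{co}\{\nabla d_{x_1}(q),\dots,\nabla d_{x_k}(q)\}$. The centres $x_j$ may repeat.

In words, if another point is at least as close as $q$ to every centre, then some direction at $q$ approaches all the centres.

**Theorem 1.** *For a complete connected $n$-manifold $M$ and $0<R\le\infty$, the following are equivalent.*

- (a) *On some graph with an edge there is an $R$-contracted map $M^m\to M^m$, with no locality or regularity assumed.*
- (b) *There is an $R$-contracted aggregation, not necessarily continuous.*
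- (c) *For every $0<r<R$ there is a $C^\infty$ $r$-contracted aggregation.*
- (d) *Every intersection of balls of radii less than $R$ is connected.*
- (e) *$\operatorname{inj}(M)\ge2R$, and $\mathrm{HS}(R,k)$ holds for all $k$.*
- (f) *$\operatorname{inj}(M)\ge2R$, and $\mathrm{HS}(R,n)$ holds.*

By (c), requiring smoothness does not change $\rho(M)$. It also follows that all six statements hold at $R=\rho(M)$ when this radius is positive. Statement (a) covers conjugated maps, so an equivalently contracted map on a graph with an edge forces $\rho(M)=\infty$.

### 4.2 The exact radius on surfaces

**Theorem 2.** *Every complete connected manifold satisfies*
$$\operatorname{conv}(M)\le\rho(M)\le\tfrac12\operatorname{inj}(M).$$
*If $n\le2$, then $\rho(M)=\frac12\operatorname{inj}(M)$. In particular, a complete connected surface carries a contracted aggregation, not necessarily continuous, if and only if it is simply connected and has no conjugate points.*

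Thus compactness in [21, Theorem 2] can be replaced by $\operatorname{inj}(M)<\infty$, and one edge suffices. This hypothesis is much weaker. A metric on $\mathbb R^2$ that is Euclidean outside a compact set and has no conjugate points is flat [7]. Any non-flat bump in the plane, however small, therefore makes every aggregation non-contracted. This includes the ordinary mean of the coordinates, which still over-smooths.

### 4.3 An obstruction in higher dimensions

**Theorem 3.** *For every $n\ge3$ there is a complete smooth metric on $\mathbb R^n$, hyperbolic outside a compact set and of infinite injectivity radius, with the following properties.*

1. *$\mathrm{HS}(\infty,n-1)$ holds, and every intersection of at most $n-1$ balls is connected.*
2. *Some $n$ balls of equal radius have disconnected intersection. Hence no aggregation is contracted or equivalently contracted on any graph with an edge.*

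So for $n\ge3$ the number $n$ in Theorem 1(f) cannot be reduced. The metric is described in Appendix A. The same construction separates $\rho$ from both classical radii on closed manifolds.

**Corollary 1.** *Let $\varepsilon>0$. For every $n\ge3$ there is a closed $n$-manifold with $\rho<\varepsilon\operatorname{inj}$. For every $n\ge2$ there is a closed $n$-manifold with $\operatorname{conv}<\varepsilon\rho$.*

### 4.4 Over-smoothing without global contraction

**Theorem 4.**

1. *A continuous $R$-contracted aggregation over-smooths every embedding of a connected graph that lies in a ball of radius less than $R$. The aggregation in Theorem 1(b) can be chosen to have this property too.*
2. *Every closed connected manifold carries a smooth aggregation that fixes unanimous inputs and over-smooths every embedding of every connected graph.*

Part 1 adapts the argument of [21, Theorem 1]. By Theorem 2, the aggregation in part 2 is non-contracted on every graph with an edge. Non-contraction alone therefore does not protect a single embedding.

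## 5 Aggregation up to the Contraction Radius

Assume the conditions of Theorem 1. We describe the two aggregations used in its proof and compare them with existing ones.

**Hull aggregation.** If a finite set $S$ lies in a ball of radius less than $R$, let $K(S)$ be the intersection of all such balls:
$$K(S)=\{y:\ d(x,y)\le r_S(x)\text{ whenever }r_S(x)<R\}.\tag{1}$$
The hull aggregation returns a point of $K(S)$ farthest from $S$, with one choice fixed for each $S$. If $S$ lies in no such ball, the node keeps its feature. This aggregation is $R$-contracted.

**Smooth aggregation.** For $r<R$ we use a message-passing layer
$$\mu_k(q;p_1,\dots,p_k)=\exp_q\Big(\tau_k(q;p_1,\dots,p_k)\sum_{j=1}^kw(q,p_j)\Big).\tag{2}$$
For $p\ne q$, the message $w(q,p)$ approaches every centre $x$ with $d(x,p)\le d(x,q)\le r$. It need not point along the geodesic to $p$. The step size $\tau_k$ is small.

**Geodesic averaging and ACM.** The freedom to leave the geodesic is necessary in general, although not on round spheres.

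**Proposition 1.**

1. *Suppose an aggregation is $R$-contracted, and $\mu_1(a;b)$ lies on a minimizing segment from $a$ to $b$ whenever $a,b$ lie in a ball of radius less than $R$. Then $R\le\operatorname{conv}(M)$.*
2. *On the unit sphere, ACM with positive weights on each node and its neighbours is $\pi/2$-contracted. No aggregation is $R$-contracted for a larger $R$.*

Here ACM may be defined arbitrarily where the weighted sum vanishes. On the round sphere, ACM is thus contracted on as large a scale as any aggregation can be.

## 6 Conclusion

Contracted aggregation is possible exactly as long as intersections of balls stay connected. On surfaces this lasts up to half the injectivity radius. In higher dimensions it can end arbitrarily earlier.

These results concern aggregation without feature transformations, and the constructions come with no convergence rate. We have not determined whether the endpoint $R=\rho(M)$, including $R=\infty$, can always be attained by a continuous aggregation.

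## A Details of the Construction

**The blades.** Let $n\ge3$ and let $g_0$ be the metric of hyperbolic space $\mathbb H^n$. Fix a totally geodesic hyperplane $\Sigma$ and a point $o\in\Sigma$. Choose unit vectors $e_1,\dots,e_n\in T_o\Sigma$ forming a regular simplex:
$$\sum_ie_i=0,\qquad\langle e_i,e_j\rangle=-\frac1{n-1}\quad(i\ne j).$$
The lines $\ell_i(s)=\exp_o(se_i)$ meet only at $o$.

Put $\eta=1/(4n)$ and $L=\pi/4+\arctan\eta$. Let $a:\mathbb R\to[0,2]$ be smooth with compact support in $(0,L)$.

For a unit vector $w$, let $\gamma_w$ be the hyperbolic geodesic with $\gamma_w'(0)=w$. If $\gamma_w$ runs along some $\ell_i$, put $a_w(t)=a(s)$ where $\gamma_w(t)=\ell_i(s)$. Otherwise put $a_w=0$. Define $\sigma(w)=u(0)$, where
$$u'+u^2=1-a_w,\qquad u(t)=1\ \text{ for }t\ll0.\tag{3}$$

Comparison with the solutions $1$ and $\tan(\pi/4-t)$, which correspond to the profiles $0$ and $2$, gives $-\eta\le u\le1$ along the segment of length $L$. After that segment $u$ is nondecreasing and stays at most $1$. So $u$ exists for all time and $-\eta\le\sigma\le1$.

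The profile $2\cdot\mathbf 1_{[0,L]}$ would give $\sigma(-e_i)=-\eta$. We fix $a$ so close to this profile in $L^1$ that
$$\sigma(-e_i)<0.\tag{4}$$

**Lemma 1.** *Let $w_1,\dots,w_k$ be unit vectors at one point, with $k\le n-1$. If $\lambda_j\ge0$, $\sum\lambda_j=1$ and $\sum\lambda_jw_j=0$, then $\sum\lambda_j\sigma(w_j)>0$.*

*Proof.* It suffices to find $\xi$ with $\sigma(w_j)+\langle\xi,w_j\rangle>0$ for all $j$. Off the lines, $\sigma=1$ and we take $\xi=0$.

At $\ell_i(s)\ne o$, put $w=\ell_i'(s)$. The functions $\sigma(\ell_i'(s))$ and $-\sigma(-\ell_i'(s))$ both solve $u'+u^2=1-a(s)$. For $s\ge L$ the first is at least $-\eta$ and the second is $-1$. Solutions cannot cross, so $\sigma(w)+\sigma(-w)>0$ for all $s$. Take
$$\xi=-\tfrac12\big(\sigma(w)-\sigma(-w)\big)w.$$
At $\pm w$ the required quantity is $\frac12(\sigma(w)+\sigma(-w))>0$. In other directions it is at least $1-|\xi|>0$.

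At $o$, we have $\sigma=1$ except at the $n$ vectors $-e_i$. Some $-e_l$ is not among the $w_j$. Take $\xi=e_l/2$. At $-e_i$ with $i\ne l$, the quantity is at least $-\eta+\frac1{2(n-1)}>0$. At the remaining $w_j$ it is at least $\frac12$. ∎

**The metric.** Choose a smooth, radial, compactly supported function $\chi$ on $\mathbb R^{n-1}$ with $\chi(y)=|y|^2/2$ near $0$ and $D^2\chi\le I$.

To obtain one, let $\beta$ be a smooth nonincreasing cutoff, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Set $\chi(y)=\psi(|y|)$ with $\psi(t)=\beta(t/A)\int_0^ts\beta(s)\,ds$. For large $A$ we have $\psi''\le1$, and hence also $\psi'(t)/t\le1$.

In Fermi coordinates $(s,y)$ around each $\ell_i$, put
$$\varphi_\delta=-\delta^2a(s)\chi(y/\delta),\qquad g_\delta=e^{2\varphi_\delta}g_0,$$
and put $\varphi_\delta=0$ outside these $n$ tubes. For small $\delta$, the tubes are disjoint, each misses the other lines, and all lie inside the hyperbolic ball $B_0=B(o,L+1)$. The metric $g_\delta$ is complete, and reflection in $\Sigma$ is an isometry of it.

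For a $g_0$-orthonormal pair $X,Y$, the conformal change formula for sectional curvature reads
$$e^{2\varphi}\sec(X,Y)=-1-\nabla^2\varphi(X,X)-\nabla^2\varphi(Y,Y)+(X\varphi)^2+(Y\varphi)^2-|\nabla\varphi|^2.$$
We have $\varphi_\delta=O(\delta^2)$ and $\nabla\varphi_\delta=O(\delta)$. Writing $X^y$ for the $y$-component of $X$, we also have
$$\nabla^2\varphi_\delta(X,X)=-a(s)D^2\chi(y/\delta)(X^y,X^y)+O(\delta).$$
In the tubes, therefore,
$$\sec(X,Y)\le-1+a(s)\big(1+|X^y|^2\big)+O(\delta).\tag{5}$$
Both $\varphi_\delta$ and its gradient vanish on $\ell_i$. Hence $\ell_i$ remains a unit-speed geodesic, and every plane containing $\ell_i'(s)$ has curvature exactly $a(s)-1$.

**Lemma 2.** *Let $\delta_\nu\to0$, and let $\gamma_\nu$ be unit-speed $g_{\delta_\nu}$-geodesics with $\gamma_\nu'(0)\to w$. For large $\nu$, $\gamma_\nu$ has no conjugate points. Moreover, there are a constant $T_1$ and functions $u_\nu$ on $\mathbb R$ such that:*

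- *$u_\nu(0)\to\sigma(w)$, and $u_\nu(t)>0$ for $t\ge T_1$;*
- *every nonzero normal Jacobi field along $\gamma_\nu$ with $Y(t_0)=0$ satisfies $\langle Y',Y\rangle>u_\nu|Y|^2$ for $t>t_0$.*

*Proof.* The Christoffel symbols of $g_\delta$ and $g_0$ differ by $O(\delta)$. By Gronwall's inequality, $\gamma_\nu\to\gamma_w$ in $C^1$ on bounded intervals. A geodesic that is outside $B_0$ and moving away from $o$ never returns. So there is $T_0>0$ such that $\gamma_w$ and all $\gamma_\nu$ with large $\nu$ avoid $B_0$ for $|t|\ge T_0$.

Let $\kappa_\nu(t)$ be the largest curvature of a plane containing $\gamma_\nu'(t)$, and put $b_\nu=\max(a_w,1+\kappa_\nu)$. These functions are uniformly bounded and vanish for $|t|\ge T_0$.

If $\gamma_w$ runs along some $\ell_i$, then (5) gives $b_\nu\to a_w$ pointwise. Otherwise $\gamma_w$ meets the lines at finitely many times, and at every other time $b_\nu$ is eventually zero. In both cases $b_\nu\to a_w$ in $L^1$.

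Solve $J_\nu''=(1-b_\nu)J_\nu$ with $J_\nu=e^t$ for $t\le-T_0$. On $[-T_0,T_0]$, $J_\nu$ converges in $C^1$ to a positive function whose logarithmic derivative solves (3). Put $u_\nu=J_\nu'/J_\nu$. Then $u_\nu(0)\to\sigma(w)$, and $u_\nu(T_0)>-\frac12$ for large $\nu$. After $T_0$ we have $J_\nu''=J_\nu$. Hence $J_\nu$ stays positive, and $u_\nu>0$ from $T_1=T_0+1$ on.

Finally, $y=|Y|$ satisfies $y''\ge(1-b_\nu)y$ wherever $y>0$. There $y'J_\nu-yJ_\nu'$ is nondecreasing, and it is positive just after $t_0$. Thus $y/J_\nu$ increases, $y$ never vanishes again, and $y'/y>u_\nu$. ∎

Call a sum $F=\sum_{j=1}^k\lambda_jd_{x_j}$ with all $\lambda_j>0$ *stationary at $q$* if every $d_{x_j}$ is smooth near $q$ and $\nabla F(q)=0$. A *common tangent* is a unit vector at $q$ orthogonal to every $\nabla d_{x_j}(q)$.

**Lemma 3.** *For all small $\delta$, the metric $g_\delta$ has infinite injectivity radius. Moreover, every stationary sum $F$ with $k\le n-1$ terms satisfies $\nabla^2F(v,v)>0$ for every common tangent $v$.*

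*Proof.* Suppose there are conjugate points along a sequence $\delta_\nu\to0$. The corresponding geodesics meet $B_0$. Parametrize them to be in $B_0$ at time zero and pass to convergent initial velocities. This contradicts Lemma 2. The Cartan–Hadamard theorem now gives the first claim.

Suppose the second claim fails along $\delta_\nu\to0$, at points $q_\nu$. We may assume that $k$ is constant and that the weights sum to one and converge. Recall that $\nabla^2d_x(v,v)=\langle Y',Y\rangle$ at $q$, where $Y$ is the Jacobi field along the segment from $x$ to $q$ that vanishes at $x$ and equals $v$ at $q$.

If a subsequence of $q_\nu$ converges, we may assume that the gradients converge to unit vectors $w_j$ with $\sum\lambda_jw_j=0$. Lemmas 2 and 1 give
$$\liminf_\nu\nabla^2F_\nu(v_\nu,v_\nu)\ge\sum_j\lambda_j\sigma(w_j)>0,$$
a contradiction.

Otherwise $q_\nu$ tends to infinity. A segment from a centre to $q_\nu$ that misses $B_0$ has curvature $-1$ along it and contributes a positive term. If the segment meets $B_0$, parametrize it to be there at time zero. It reaches $q_\nu$ at a time tending to infinity. Along a subsequence, its term is then positive by Lemma 2. All terms are eventually positive, again a contradiction. ∎

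## B Proofs

We use the standard second-order test twice, so we record it first.

**Lemma 4.** *Let $F=\sum\lambda_jd_{x_j}$ be stationary at $q$. If $\nabla^2F(v,v)>0$ for every common tangent $v$, then $q$ is isolated in $\bigcap_jB(x_j,d(x_j,q))$.*

*Proof.* Otherwise the intersection contains points $\exp_q(t_\nu v_\nu)$ with $t_\nu\downarrow0$ and unit vectors $v_\nu\to v$. Then $\langle\nabla d_{x_j},v\rangle\le0$ for all $j$, and stationarity forces equality. Taylor's formula gives $F(\exp_q(t_\nu v_\nu))>F(q)$ for large $\nu$. But $F\le F(q)$ on the intersection. ∎

### B.1 Proof of Theorem 1

The implications (b)⇒(a) and (e)⇒(f) are immediate.

**Step 1: (a) implies (d) and $\operatorname{inj}(M)\ge2R$.** For $a\ne b$, give one endpoint of an edge the feature $a$ and all other nodes the feature $b$. Its new feature $\mu(a,b)$ satisfies condition 2 of Definition 1 with $S=\{a,b\}$.

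Suppose an intersection $C$ of balls of radii less than $R$ splits into two disjoint nonempty compact sets. Choose $a$ and $b$, one in each set, at the least possible distance $l$. Then $0<l<2R$ and $\mu(a,b)\in C$. If $z$ is a midpoint of $a$ and $b$, then $d(z,\mu(a,b))<l/2$. So $\mu(a,b)$ is at distance less than $l$ from both $a$ and $b$, and belongs to neither set. This proves (d).

Two distinct minimizing geodesics from $x$ to $y$ of length $2r<2R$ would have distinct midpoints $a,b$. Then $\mu(a,b)$ would be at distance less than $r$ from both $x$ and $y$, which is impossible. By (F1), $\operatorname{inj}(M)\ge2R$.

**Step 2: two consequences of (d).** Fix a unit vector $v\in T_qM$, and put $a_\pm=\exp_q(\pm\varepsilon v)$. We claim that, as $\varepsilon\to0$, there are points
$$c_\varepsilon\in K(\{a_+,a_-\})\quad\text{with}\quad d(q,c_\varepsilon)=O(\varepsilon^2).\tag{6}$$

The hull is connected, contains $a_\pm$, and lies in $B(q,\varepsilon)$. It therefore contains a point $c_\varepsilon=\exp_qz$ with $z\perp v$ and $|z|\le\varepsilon$.

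Fix $s>0$ smaller than $R$ and than the injectivity radius at $q$. For a unit vector $u\perp v$ and $x=\exp_q(-su)$, we have
$$d_x(\exp_q\zeta)=s+\langle u,\zeta\rangle+O(|\zeta|^2).$$
Thus (1) gives $\langle u,z\rangle\le O(\varepsilon^2)$. Letting $\pm u$ range over an orthonormal basis of $v^\perp$ proves (6).

Next, (d) implies $\operatorname{inj}(M)\ge R$. Suppose two minimizing geodesics from $x$ to $q$, of length $r<R$, arrive with unit velocities $u_1\ne u_2$. Take $v=(u_1-u_2)/|u_1-u_2|$. Then $\langle u_2,v\rangle<0$ and $\langle u_1,-v\rangle<0$.

The first variation formula gives $d_x(a_\pm)\le r-c\varepsilon$ for some $c>0$ and all small $\varepsilon$. Hence $d_x(c_\varepsilon)\le r-c\varepsilon$, contradicting (6). Now apply (F1).

**Step 3: (d) implies (b).** We first show that
$$\mu\in K(S)\setminus S\ \text{ and }\ r_S(x)<R\quad\Longrightarrow\quad d(x,\mu)<r_S(x).\tag{7}$$
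Suppose instead that $d(x,\mu)=r_S(x)=r$. Here $r>0$ because $\mu\notin S$. Extend the geodesic from $\mu$ through $x$ by a length $t>0$ to a point $x'$, with $r+t<R$.

By Step 2, $d(x',\mu)=r+t$. Also $r_S(x')\le r+t$, so (1) gives some $h\in S$ with $d(x',h)=r+t$. Then $d(x,h)=r$, and the path from $x'$ through $x$ to $h$ is minimizing. It has no corner, so $h=\mu$. This contradiction proves (7).

If $|S|\ge2$, the connected set $K(S)$ is infinite, so its points farthest from $S$ are not in $S$. Also $K(\{h\})=\{h\}$. Hence the hull aggregation is $R$-contracted.

We now know that (a), (b) and (d) are equivalent and imply $\operatorname{inj}(M)\ge2R$.

**Step 4: (d) implies (e).** Suppose $\mathrm{HS}(R,k)$ fails at $p,q,x_1,\dots,x_k$. After discarding zero coefficients, we obtain a sum $F=\sum\lambda_jd_{x_j}$ stationary at $q$. The set $\bigcap_jB(x_j,d(x_j,q))$ is connected and contains both $p$ and $q$. By Lemma 4, some common tangent $v$ has $\nabla^2F(v,v)\le0$.

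Move each $x_j$ a distance $t>0$ farther from $q$ along its geodesic, to a point $x_j'$ with $d(x_j',q)<R$. The gradients at $q$ do not change. The function $d_{x_j}+t-d_{x_j'}$ is nonnegative and vanishes at $q$, so its Hessian $A_j$ there is positive semidefinite.

If $A_j(v,v)=0$, then $A_jv=0$. The two Jacobi fields that equal $v$ at $q$ and vanish at $x_j$ and at $x_j'$ respectively then have the same derivative at $q$. They coincide, which makes $x_j$ and $x_j'$ conjugate. This is impossible because $t<\operatorname{inj}(M)$.

Therefore $\tilde F=\sum\lambda_jd_{x_j'}$ is stationary at $q$ and $\nabla^2\tilde F(v,v)<0$. For the points in (6), formula (1) gives
$$\tilde F(c_\varepsilon)\le\sum_j\lambda_j\max_\pm d_{x_j'}(a_\pm)=\tilde F(q)+\frac{\varepsilon^2}2\nabla^2\tilde F(v,v)+O(\varepsilon^3).$$
But stationarity and (6) give $\tilde F(c_\varepsilon)=\tilde F(q)+O(\varepsilon^4)$, a contradiction.

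**Step 5: (e) implies (c).** Fix $0<r<R$. We construct the messages and step sizes in (2).

For $q\ne p$, the set
$$X(q,p)=\{x:\ d(x,p)\le d(x,q)\le r\}$$
is compact and does not contain $q$. By (e) and separation of convex sets, some $w\in T_qM$ satisfies
$$\langle\nabla d_x(q),w\rangle<0\qquad\text{for all }x\in X(q,p).\tag{8}$$
A smooth local extension of $w$ satisfies (8) at all nearby pairs. Indeed, if $(q_\nu,p_\nu)\to(q,p)$, then every sequence $x_\nu\in X(q_\nu,p_\nu)$ has a subsequence converging to a point of $X(q,p)$.

Multiply countably many such local solutions by nonnegative bump functions whose positivity sets cover $\{q\ne p\}$, and sum them using (F3). This gives a smooth $w(q,p)$ on $M\times M$ that vanishes on the diagonal and satisfies (8) off it.

For $z=(q;p_1,\dots,p_k)$, put $W(z)=\sum_jw(q,p_j)$, and let $r_z(x)$ be the largest distance from $x$ to an entry of $z$. We claim that each non-constant tuple has a neighbourhood and a threshold $\theta\in(0,1]$ such that, for $z$ in that neighbourhood,
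$$d\big(x,\exp_q(\tau W(z))\big)<r_z(x)\qquad\text{whenever }0<\tau\le\theta\text{ and }r_z(x)\le r.\tag{9}$$

Otherwise there are $z_\nu\to z$ with $z$ non-constant, $\tau_\nu\downarrow0$ and $x_\nu\to x$ such that $r_{z_\nu}(x_\nu)\le r$ and
$$d\big(x_\nu,\exp_{q_\nu}(\tau_\nu W(z_\nu))\big)\ge r_{z_\nu}(x_\nu)\ge d(x_\nu,q_\nu).$$
In the limit $d(x,q)=r_z(x)\in(0,r]$. So $x\in X(q,p_j)$ for every $p_j\ne q$, and (8) gives $\langle\nabla d_x(q),W(z)\rangle<0$. Difference quotients in the last display show that the same number is nonnegative. This proves the claim.

Choose bump functions $0\le\beta_\nu\le1$ for $\nu\ge1$, supported in such neighbourhoods with thresholds $\theta_\nu$, whose positivity sets cover the non-constant tuples. By (F3), $\tau_k=\sum c_\nu\beta_\nu$ is smooth for suitable $0<c_\nu\le2^{-\nu-1}\theta_\nu$.

At a non-constant $z$, the value $\tau_k(z)$ is positive and below some $\theta_\nu$ with $\beta_\nu(z)>0$. So every step in $(0,\tau_k(z)]$ satisfies the inequality in (9). Since $W$ and $r_z$ are symmetric in the $p_j$, this remains true after averaging $\tau_k$ over their permutations. At constant tuples $W=0$. Hence (2) is a smooth $r$-contracted aggregation.

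**Step 6: (c) implies (d).** Finitely many radii less than $R$ are all less than some $r<R$. So finite intersections are connected by Step 1. A general intersection is a directed intersection of compact connected sets, and is therefore connected.

**Step 7: (f) implies (e).** Fix $p\ne q$. For $0<r<R$, put
$$D_r=\{u\in T_qM:\ |u|=1,\ d(p,\exp_q(ru))\le r\}.$$
These compact sets increase with $r$ by the triangle inequality, and they are empty for $2r<d(p,q)$. For $x=\exp_q(ru)$ we have $\nabla d_x(q)=-u$. So we must show that $0\notin\operatorname{co}D_r$ for every $r<R$.

Suppose otherwise. By compactness and Carathéodory's theorem, there is a least $r_0>0$ with $0\in\operatorname{co}D_{r_0}$. If $0$ were on the boundary of this hull, Carathéodory's theorem in a supporting hyperplane would express it using at most $n$ vectors. This contradicts (f), so $0$ is an interior point.

In particular, $D_{r_0}$ has at least two elements. Since $p$ and $q$ have a unique midpoint, it follows that $d(p,q)<2r_0$.

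Let $D'\subset D_{r_0}$ consist of the vectors for which the defining inequality is strict. We claim that $D'$ is dense in $D_{r_0}$. If not, some $x=\exp_q(r_0u)$ with $d_p(x)=r_0$ is a local minimum of $d_p$ on the sphere $\{d_q=r_0\}$. Then $\nabla d_p(x)=\pm\nabla d_q(x)$.

The plus sign gives $p=q$. The minus sign gives a geodesic from $q$ to $p$ of length $2r_0<\operatorname{inj}(M)$, which must be minimizing. Both conclusions are false, so the claim holds.

The convex sets $\operatorname{co}D'$ and $\operatorname{co}D_{r_0}$ therefore have the same interior. Thus $0$ is a convex combination of finitely many vectors in $D'$. These all lie in $D_r$ for some $r<r_0$, contradicting minimality. ∎

### B.2 Proof of Theorem 2

The upper bound is part of Theorem 1(e). A closed ball of radius less than $\operatorname{conv}(M)$ is an intersection of strongly convex open balls. Intersections of such balls are therefore connected, which gives the lower bound.

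Let $n\le2$ and $R=\frac12\operatorname{inj}(M)$, which we may assume is positive. By Theorem 1(f), it suffices to check $\mathrm{HS}(R,2)$. If it fails, the two unit gradients at $q$ are opposite. So $x_1,q,x_2$ lie in this order on a geodesic of length less than $2R$, which is the unique minimizing geodesic from $x_1$ to $x_2$. The inequalities $d(x_j,p)\le d(x_j,q)$ then force $p=q$, a contradiction.

The last statement of the theorem is the case $R=\infty$. ∎

### B.3 Proof of Theorem 3

Let $M=(\mathbb H^n,g_\delta)$, with $\delta$ as in Lemma 3.

**Part 1.** Consider $f=\max_{j\le k}(d_{x_j}-r_j)$ with $k\le n-1$. Its sublevel sets are compact. An index is *active* at $q$ if it attains the maximum there. Call $q$ *critical* if it is an active centre, or if $0$ lies in the convex hull of the active gradients.

At a non-critical point, some direction decreases all active terms. Hence every local minimum is critical. Conversely, every critical point is a strict local minimum. This is clear at an active centre, and otherwise follows from Lemmas 3 and 4.

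The usual mountain-pass argument shows that there is only one critical point. Suppose $p\ne q$ are both critical. Let $c$ be the infimum of the levels $t$ at which they lie in one component of $\{f\le t\}$. Intersecting these components over $t>c$ gives a compact connected set $C\subset\{f\le c\}$ containing $p$ and $q$.

A strict local minimum in $C$ with value $c$ would be isolated in $C$. So the compact set $C\cap\{f=c\}$ contains no critical point. Near each of its points, choose a smooth vector field that strictly decreases all active terms, on a neighbourhood avoiding $p$ and $q$.

Combine finitely many of these fields using bump functions. The resulting flow fixes $p$ and $q$, never increases $f$, and moves $C$ into $\{f<c\}$. This contradicts the definition of $c$.

If $\{f\le0\}=\bigcap_jB(x_j,r_j)$ split into two disjoint nonempty compact sets, each would contain a local minimum of $f$. So this intersection is connected.

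If $\mathrm{HS}(\infty,n-1)$ failed at $p\ne q$, take $r_j=d(x_j,q)$. Then $q$ is critical, and so is the unique global minimizer of $f$. This contradicts $f(p)\le0=f(q)$.

**Part 2.** The hyperplane $\Sigma$ is the fixed set of an isometry, so it is totally geodesic. All geodesics of $M$ minimize. Hence $\operatorname{inj}(\Sigma)=\infty$, and distances in $\Sigma$ and their gradients agree with those in $M$.

By Part 1, $\Sigma$ satisfies $\mathrm{HS}(\infty,n-1)$. Since $\dim\Sigma=n-1$, Theorem 1 gives
$$\rho(\Sigma)=\infty,\quad\text{and }\Sigma\text{ satisfies }\mathrm{HS}(\infty,k)\text{ for every }k.\tag{10}$$

Put $x_i=\ell_i(T)$ with $T>L$. The curvature operator along $\ell_i$ is scalar, so $\nabla^2d_{x_i}(o)$ is a multiple of the identity on $e_i^\perp$. The multiple is obtained by solving the equation in (3) inward from $\ell_i(L)$, with initial value $\coth(T-L)$. It tends to $\sigma(-e_i)$ as $T\to\infty$. By (4), we may fix $T$ so that it is negative.

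Let $v$ be a unit normal to $\Sigma$ at $o$. It is orthogonal to every $\nabla d_{x_i}(o)=-e_i$. For small $\varepsilon>0$, both points $\exp_o(\pm\varepsilon v)$ therefore lie in
$$Q=\bigcap_{i=1}^nB(x_i,T')$$
for some $T'<T$. A point $p\in Q\cap\Sigma$ would violate (10) at $q=o$, because $\sum_i\nabla d_{x_i}(o)=0$. So $Q$ misses $\Sigma$ and has points on both sides of it. It is disconnected, and Theorem 1 completes the proof. ∎

### B.4 Proof of Corollary 1

We use two models from Section B.3. The first is $M$, available in every dimension at least three. The second is $\Sigma$, available in every dimension at least two. Each is a compactly supported perturbation of hyperbolic space.

Fix $\Lambda>2T$. By (F2), we can copy the perturbation into an embedded ball in a closed hyperbolic manifold of arbitrarily large injectivity radius. Call the result $N$. The change of metric is bi-Lipschitz with a fixed constant. So, when the original injectivity radius is large enough, every open $\Lambda$-ball of $N$ is isometric, as a pointed Riemannian manifold, to an open $\Lambda$-ball of the model.

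It follows that $\operatorname{inj}(N)\ge\Lambda$. Moreover, the isometry centred at $z$ identifies all balls $B(x,r)$ with $d(z,x)+r<\Lambda$.

For the model $M$, the disconnected intersection $Q$ occurs in $N$. Hence $\rho(N)\le T$.

For the model $\Sigma$, any family of balls of radii less than $\Lambda/2$ with a common point corresponds to a family in $\Sigma$. By (10) and Theorem 1, $\rho(N)\ge\Lambda/2$. On the other hand, take a unit vector $u\in T_o\Sigma$ orthogonal to $e_1$. The open ball of radius $T$ about $x_1$ contains $\exp_o(\pm tu)$ for small $t>0$, but does not contain their midpoint $o$. Hence $\operatorname{conv}(N)\le T$.

Letting $\Lambda\to\infty$ proves both statements. ∎

### B.5 Proof of Theorem 4

**Part 1.** Both kinds of aggregation have the following closure property. If the inputs at a node converge to a tuple lying in a ball of radius less than $R$, and the outputs converge to $\mu$, then the limiting input set $S$ and $\mu$ satisfy Definition 1.

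For a continuous aggregation this is immediate. For the hull aggregation, (1) passes to the limit, so $\mu\in K(S)$. This settles the case $|S|=1$.

For any input set $S'$ with $2\le|S'|\le m$, let $a$ be an endpoint of a diameter. On the connected set $K(S')$, the function $d_a$ takes every value in $[0,\operatorname{diam}S']$. On $S'$ it takes at most $m$ values. So the hull output is at distance at least $\operatorname{diam}(S')/(2m)$ from $S'$. This bound also passes to the limit, and (7) settles the case $|S|\ge2$.

Now let the initial embedding lie in $B(x,r)$ with $r<R$. The largest distance from $x$ to a feature is nonincreasing, with some limit $r_*$. Choose times $t_\nu\to\infty$ such that $H^{(t_\nu+s)}\to Y^{(s)}$ for $s=0,\dots,m$. In each $Y^{(s)}$ the largest distance from $x$ is $r_*$.

Suppose a node has a feature $y$ at distance $r_*$ in $Y^{(s+1)}$. By the closure property, that node and all its neighbours have feature $y$ in $Y^{(s)}$. Starting from $Y^{(m)}$ and using connectivity, we find that $Y^{(0)}$ is constant, equal to some $y$.

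The features therefore enter arbitrarily small balls about $y$. An $R$-contracted aggregation keeps them in these balls, so they converge to $y$.

**Part 2.** We use a smooth flow all of whose orbits converge to one point $o$. Such a point cannot be Lyapunov stable on a closed manifold [3], but such flows exist by a standard construction.

Take a Morse function, and a closed coordinate ball $D$ with centre $o$ that contains all critical points in its interior. This is possible because $M$ is connected. Every negative gradient trajectory starting outside $D$ reaches $D$ in finite time.

Radial stretching gives a diffeomorphism $\pi:M\setminus D\to M\setminus\{o\}$ with $\pi(y)\to o$ as $y\to D$. Push the negative gradient forward by $\pi$. Using (F3), multiply it by a positive function so that it extends smoothly by zero at $o$. The resulting field vanishes only at $o$. Its flow $\Phi_t$ follows the images of the gradient trajectories, so $\Phi_t(y)\to o$ for every $y$.

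Embed $M$ smoothly in a Euclidean space with norm $\|\cdot\|$, and define
$$\mu_k(q;p_1,\dots,p_k)=\Phi_{\sum_j\|q-p_j\|^2}(q).$$
This aggregation is smooth and fixes unanimous inputs. Under iteration, $h_i^{(t)}=\Phi_{T_i(t)}(h_i^{(0)})$ with $T_i(t)$ nondecreasing.

Each feature therefore converges to some $y_i$. If $T_i$ is unbounded, then $y_i=o$. If $T_i$ is bounded, its increments tend to zero, so $y_i=y_j$ for every neighbour $j$. In all cases the two ends of an edge have the same limit. Since the graph is connected, all limits agree. ∎

### B.6 Proof of Proposition 1

**Part 1.** By Theorem 1, two points in a ball $B(x,r)$ with $r<R$ are joined by a unique minimizing segment. Suppose the segment leaves the ball. The closure of a maximal outside subarc has distinct endpoints $a,b$ at distance $r$ from $x$, and contains no point at smaller distance. Then $d(x,\mu_1(a;b))\ge r$, contradicting contraction. So all balls of radius less than $R$, closed or open, are strongly convex.

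**Part 2.** ACM returns $y/\|y\|$, where $y=\sum_jL_{ij}h_j$. If $r_S(x)=r<\pi/2$ and the inputs are not all equal, then
$$\langle x,y\rangle\ge\cos r\sum_jL_{ij}>\|y\|\cos r.$$
So $y\ne0$, and the output is at distance less than $r$ from $x$. Unanimous inputs are fixed. The unit sphere has injectivity radius $\pi$, so Theorem 2 excludes every larger radius. ∎
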